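# Asymptotic normality and studentization of the *k*th power expectile regression without a density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study *k*th power expectile regression for fixed $1<k<2$, with i.i.d. data, an integrable score, and a fixed number of square integrable, noncollinear regressors including an intercept. The estimator, studentized by the unmodified plug-in sandwich matrix, is asymptotically standard normal whenever the two population matrices in the sandwich are finite. The data may be discrete or singular. The conclusion persists for infinite matrices if the population residual has no atom at zero and the truncated matrices are asymptotically slowly varying multiples of positive definite matrices. For errors independent of the regressors, this condition is necessary and sufficient for a centred nondegenerate normal limit at some rate. In that model, therefore, such a limit by itself validates Wald inference. Finally, a finite score variance always gives a root-$n$ normal limit, possibly degenerate.

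**Keywords** The *k*th power expectile · Sandwich estimator · Studentization · Small ball probability

## 1 Introduction

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in R^p\times R$. For $\tau\in(0,1)$, the *k*th power expectile regression estimator is

$$\hat\beta\in\operatorname{argmin}_b\sum_{i=1}^nQ_\tau(y_i-x_i'b),\qquad Q_\tau(r)=|\tau-I(r<0)|\,|r|^k .$$

The powers $k=1$ and $k=2$ give the methods of Koenker and Bassett (1978) and Newey and Powell (1987). We treat $1<k<2$.

Jiang et al. (2021, Theorem 4) obtained asymptotic normality for $3/2<k\le2$. They assumed a conditional density, moments of order $2+k$, and bounds on $E(|Y-X'b|^{k-2}\mid X)$ for every $b$. Their Theorem 5 makes the result usable by estimating the covariance matrix from the residuals $\hat u_i$, with weights $|\hat u_i|^{k-2}$.

It is known that normality does not require $k>3/2$. When the curvature and the score variance are finite, it follows from convexity arguments; see Niemiro (1992), Hjort and Pollard (1993, Sect. 3C) and Arcones (1996). Lin and Mou (2025, Theorem 2.1) state it for i.i.d. errors with a moment of order $2k-2$ and with $E|\varepsilon-b|^{k-2}<\infty$ for all $b$ near the target. Nonstandard rates are studied by Lai and Lee (2008) for classes of error densities, and by Ferger (2025) and Schötz (2025, Sect. 5.3) for a scalar parameter.

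Studentization is harder. A single small residual can dominate the weights, a source of instability noted by Atanane et al. (2026). Lin and Mou (2025, Assumption 4.5) postulate a uniform law of large numbers for the weights, in addition to a density. But their supremum over a neighbourhood is infinite as soon as one residual vanishes somewhere in it.

Under the design and integrability conditions of Assumption 1 below, we prove three results.

1. The studentized estimator is asymptotically standard normal for every joint law with finite curvature and finite score variance. Both may be infinite if they diverge slowly in the sense of Assumptions 2 and 3 (Theorem 1).
2. With errors independent of the regressors, these assumptions hold exactly when the estimator has a centred nondegenerate normal limit at some rate (Theorem 2).
3. With finite score variance, a possibly degenerate root-$n$ normal limit exists without any curvature condition (Theorem 3).

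To our knowledge these statements are new. The main work is to show that $\hat\beta$ stays away from the hyperplanes $\{b:y_i=x_i'b\}$, at scales finer than the possible lattice spacing of the score. We adapt the chain argument of Erdős (1945) and the Bernoulli decomposition used for nonlinear functions by Aizenman et al. (2009). An induction on scales, in the spirit of Fröhlich and Spencer (1983), completes the proof.

Section 2 collects elementary facts and Sect. 3 states the theorems. Section 4 gives examples and discusses the choice of $k$. Section 5 concludes, and Sect. 6 contains the proofs. Positive constants $c,C$ may change between occurrences.

## 2 Basic properties of the loss and its minimizer

Fix $p$, $\tau$ and $k\in(1,2)$. Put $\delta=k-1$, $\tau_0=\min(\tau,1-\tau)$, and

$$\psi(r)=|\tau-I(r<0)|\operatorname{sgn}(r)|r|^\delta,\qquad \dot\psi(r)=\delta|\tau-I(r<0)|\,|r|^{\delta-1}.$$

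Thus $k\psi$ is the derivative of $Q_\tau$. We use the conventions $0^{\delta-1}=\infty$ and $0\cdot\infty=0$. Vector norms are Euclidean, and $E(W;A)$ means $E(WI_A)$.

For real $y,w$ and every $r>0$,

$$|\psi(y+w)-\psi(y)|\le2(|w|\vee r)(|y|\vee r)^{\delta-1}.\tag{1}$$

Indeed, the left side is at most $2|w|(|y|\vee|w|)^{\delta-1}$. This follows from the mean value theorem if $|w|\le|y|/2$, and from the Hölder bound $|w|^\delta$ otherwise. The expression increases with $|w|$, so we may replace $|w|$ by $|w|\vee r$, which gives (1).

**Assumption 1** The observations are i.i.d., the first component of $X$ is 1, $E|X|^2<\infty$, $E(XX')$ is nonsingular, and $E(|X||Y|^{k-1})<\infty$.

Under this assumption $E(Q_\tau(Y-X'b)-Q_\tau(Y))$ is finite, differentiable and strictly convex. Its derivative along every ray tends to $+\infty$ by monotone convergence. It therefore has a unique minimizer $\beta_*$, characterized by

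$$E\xi=0,\qquad\text{where}\quad \xi=X\psi(u),\quad u=Y-X'\beta_* .$$

Convexity gives $\hat\beta\to\beta_*$ in probability (Hjort and Pollard 1993, Lemmas 1 and 2). If the sample minimizer is not unique, we take the one of least norm.

With $\hat u_i=y_i-x_i'\hat\beta$, the estimators of Jiang et al. (2021) are

$$\hat J=\frac1n\sum_ix_ix_i'\dot\psi(\hat u_i),\qquad \hat K=\frac1n\sum_ix_ix_i'\psi(\hat u_i)^2,\qquad \hat V=\hat J^{-1}\hat K\hat J^{-1}.$$

## 3 Large sample properties

Define the truncated curvature and the truncated score variance by

$$J(m)=E(XX'\dot\psi(u);\,|u|>|X|/m),\qquad K(m)=E(\xi\xi';\,|\xi|\le m).$$

Their traces $\ell(m)$ and $L(m)$ are nondecreasing. An eventually positive nondecreasing function $\ell$ is *slowly varying* if $\ell(2m)/\ell(m)\to1$ as $m\to\infty$.

**Assumption 2** $P(u=0)=0$, $\ell$ is slowly varying, and $J(m)/\ell(m)$ converges to a positive definite matrix $J$.

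**Assumption 3** $L$ is slowly varying, and $K(m)/L(m)$ converges to a positive definite matrix $K$.

By asymptotic inversion (Bingham et al. 1987, Theorem 1.5.12), there are sequences $\gamma_n=n^{1/2+o(1)}$ and $\alpha_n=n^{-1/2+o(1)}$ such that

$$nL(\gamma_n)\sim\gamma_n^2,\qquad n\alpha_n\ell(1/\alpha_n)\sim\gamma_n.\tag{2}$$

**Theorem 1** *Let $1<k<2$ and let Assumptions 1–3 hold. Then:*

(i) $(\hat\beta-\beta_*)/\alpha_n\xrightarrow{d}N(0,J^{-1}KJ^{-1})$.

(ii) *With probability tending to one no residual vanishes, and*
$$\hat J/\ell(1/\alpha_n)\xrightarrow{P}J,\qquad \hat K/L(\gamma_n)\xrightarrow{P}K .$$

(iii) $\sqrt n\,\hat V^{-1/2}(\hat\beta-\beta_*)\xrightarrow{d}N(0,I_p)$.

**Remark 1** Suppose Assumption 1 holds and

$$E\{|X|^2(|u|^{k-2}+|u|^{2k-2})\}<\infty.\tag{3}$$

Then $u\ne0$ almost surely, and $J(m),K(m)$ converge to the positive definite matrices $J_0=E(XX'\dot\psi(u))$ and $K_0=E(\xi\xi')$. Assumptions 2 and 3 follow, and Theorem 1 gives

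$$\sqrt n(\hat\beta-\beta_*)\xrightarrow{d}N(0,J_0^{-1}K_0J_0^{-1}),\qquad \hat V\xrightarrow{P}J_0^{-1}K_0J_0^{-1}.$$

These are the conclusions of Theorems 4 and 5 of Jiang et al. (2021). Condition (3) says only that the matrices appearing in them exist. We do not use their proof of Theorem 5, which passes from termwise convergence of the weights to convergence of their average without controlling the smallest residuals.

Now consider the model $Y=X'\beta+\varepsilon$ with $\varepsilon$ independent of $X$. Let $\mu$ solve $E\psi(\varepsilon-\mu)=0$, and let $e_1$ be the first unit vector. Then $\beta_*=\beta+\mu e_1$ and $u=\varepsilon-\mu$.

**Theorem 2** *Let $1<k<2$, let Assumption 1 hold, and let $u$ be independent of $X$. The following are equivalent.*

(a) *For some numbers $\alpha_n>0$ and some nonsingular $\Sigma$, $(\hat\beta-\beta_*)/\alpha_n\xrightarrow{d}N(0,\Sigma)$.*

(b) *$P(u=0)=0$, and both of the following functions are slowly varying:*
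$$\ell_0(m)=E(\dot\psi(u);|u|>1/m),\qquad L_0(m)=E(\psi(u)^2;|\psi(u)|\le m).$$

(c) *Assumptions 2 and 3 hold.*

*In particular, (a) implies $\sqrt n\,\hat V^{-1/2}(\hat\beta-\beta_*)\xrightarrow{d}N(0,I_p)$.*

**Remark 2** The studentized statistic requires no tuning constant and no knowledge of the rate. The condition on $L_0$ is the one that governs Student's statistic for a mean (Giné et al. 1997).

The last theorem drops Assumption 2.

**Theorem 3** *Let $1<k<2$, let Assumption 1 hold, and suppose $E|\xi|^2<\infty$. Then*
$$G=\lim_{m\to\infty}\{E(XX'(\dot\psi(u)\wedge m))\}^{-1}$$
*exists, its range is $\mathcal V=\{t:E((X't)^2\dot\psi(u))<\infty\}$, and*
$$\sqrt n(\hat\beta-\beta_*)=Gn^{-1/2}\sum_i\xi_i+o_P(1)\xrightarrow{d}N(0,GK_0G).$$

**Remark 3** There is no such theorem at the endpoints. Nonnormal root-$n$ limits occur for $k=1$ (Knight 1998), and for $k=2$ when $\tau\neq1/2$ (Holzmann and Klar 2016).

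## 4 Examples and the choice of *k*

In the examples, Assumption 1 holds and the errors are independent of $X$.

**Arbitrary errors.** If $\varepsilon$ is nondegenerate and $E|\varepsilon|^{2k-2}<\infty$, then (3) holds for Lebesgue almost every $\tau$. Indeed, $E|\varepsilon-b|^{k-2}$ is locally integrable in $b$, hence finite outside a null set. The level corresponding to $b$ is $E(b-\varepsilon)_+^\delta/E|b-\varepsilon|^\delta$. By Fubini's theorem this function is locally absolutely continuous, so it maps null sets to null sets.

**Dense atoms.** Let $\tau=1/2$, and let $\varepsilon$ be symmetric with an atom at every nonzero rational. Choose the masses so that (3) holds. Theorem 1 applies, although $E|\varepsilon-b|^{k-2}=\infty$ for a dense set of $b$. This law violates Assumption 3 of Jiang et al. (2021) and Assumption 2.3 of Lin and Mou (2025).

**Other rates.** For Cauchy errors and $k=3/2$, the score variance is infinite and $\alpha_n\asymp(\log n/n)^{1/2}$. For $\tau=1/2$ and a density proportional to $|r|^{1-k}$ on $[-1,1]$, the curvature is infinite and $\alpha_n\asymp1/(\sqrt n\log n)$. Condition (b) holds in both cases, so the usual Wald regions have the correct limiting coverage.

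**Choosing $k$.** Jiang et al. (2021, Sect. 6) propose minimizing $\operatorname{tr}\hat V$. Consider a fixed finite set of pairs $(\tau,k)$, each satisfying the hypotheses of Theorem 1. By part (ii), this rule minimizes $\alpha_n^2\operatorname{tr}(J^{-1}KJ^{-1})$ over the set, up to a factor $1+o_P(1)$.

## 5 Conclusion

For $1<k<2$ and under Assumption 1, Wald inference is valid whenever the population sandwich matrices are finite. With independent errors, it is valid whenever the estimator has a centred nondegenerate normal limit at any rate. The results concern fixed $p$, $\tau$ and $k$. We claim no uniformity as $k\downarrow1$, and nothing about $\hat V$ when Assumption 2 or 3 fails.

## 6 Proofs

### 6.1 Local coordinates

Assumptions 1–3 are in force until the end of Sect. 6.3, and $n$ is large. We use Potter's bound: if $\ell$ is slowly varying and $\epsilon>0$, then $\ell(m_2)/\ell(m_1)\le2(m_2/m_1)^\epsilon$ for $m_2\ge m_1$ large enough (Bingham et al. 1987, Theorem 1.5.6).

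Put $\ell_n=\gamma_n/(n\alpha_n)$ and $\kappa_n=\alpha_n^\delta/\gamma_n$. By (2), $\ell_n\sim\ell(1/\alpha_n)$, $\gamma_n\ge c\sqrt n$ and $\alpha_n\le C\gamma_n/n$. Hence

$$\kappa_n=n^{-k/2+o(1)},\qquad \kappa_n\le Cn^{-k/2}.\tag{4}$$

For an observation $z=(x,u)$, define

$$v=\frac x{|x|},\qquad a=\frac u{\alpha_n|x|},\qquad s=\kappa_n|x|^k,\qquad d(z,t)=a-v't.$$

The intercept ensures that $s\ge\kappa_n$. Write $d_i(t)=d(z_i,t)$, $\hat t=(\hat\beta-\beta_*)/\alpha_n$ and $g_i(t)=s_iv_i\psi(d_i(t))$. By homogeneity,

$$\Psi(t):=\gamma_n^{-1}\sum_ix_i\psi(u_i-\alpha_nx_i't)=\sum_ig_i(t),\qquad \Psi(\hat t)=0,$$

$$\hat J/\ell_n=\sum_is_iv_iv_i'\dot\psi(d_i(\hat t)).\tag{5}$$

Fix $T\ge1$ and let $B=\{|t|\le T\}$. Constants may depend on $T$. Call $z$ *near* if $|a|\le2T$, and *far* otherwise. For far $z$ and $t\in B$, we have $d(z,t)/a\in[1/2,3/2]$. Let

$$J_{\rm far}(t)=\sum_{\rm far}s_iv_iv_i'\dot\psi(d_i(t)),\qquad \eta_n=nE(s;\text{near}).$$

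**Lemma 1** *We have $\eta_n\to0$ and $\sup_{t\in B}\|J_{\rm far}(t)-J\|\xrightarrow{P}0$.*

*Proof* For $w>0$,

$$nE(svv'\dot\psi(a);|a|>w)=J(1/(w\alpha_n))/\ell_n.\tag{6}$$

Put $m_n=1/(2T\alpha_n)$. Since $a\neq0$ almost surely, splitting the near region into dyadic shells gives

$$\eta_n\le C\sum_{j\ge0}2^{-j(1-\delta)}\,\frac{\ell(2^{j+1}m_n)-\ell(2^jm_n)}{\ell_n}.$$

Each term tends to zero, and Potter's bound supplies a summable majorant. Thus $\eta_n\to0$ for every $T$.

By (6), $EJ_{\rm far}(0)\to J$, and each summand of $J_{\rm far}(0)$ has norm at most $s_i$. By (4), the summands with $|x_i|>\epsilon\sqrt n$ have total expected norm at most
$$C\epsilon^{k-2}E(|X|^2;|X|>\epsilon\sqrt n)\to0.$$
The other summands are bounded by $C\epsilon^k$ and have bounded total expected norm. The entries of their sum therefore have variance at most $C\epsilon^k$. Since $\epsilon$ is arbitrary, $J_{\rm far}(0)\to J$ in probability.

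Finally, take $w>2T$. Observations with $2T<|a|\le w$ contribute $o(1)$ to $E\sup_B\|J_{\rm far}(t)-J_{\rm far}(0)\|$, by the first assertion with $w/2$ in place of $T$. For $|a|>w$ we have $|\dot\psi(d)/\dot\psi(a)-1|\le C/w$, so these observations contribute at most $C/w$. Let $w\to\infty$. □

Write $P_z$ for probability given $z_1=z$.

**Lemma 2** *Uniformly in $z$, $t\in B$ and $R\ge n^{-1/2}$,*
$$P_z(|\Psi(t)|\le R)\le CR^p.$$

*Proof* Let $\xi_t=X\psi(u-\alpha_nX't)$ and $F=\{\text{far},\,|\xi|\le m\}$. Here $m_0\le m\le\gamma_n$, and $m_0$ is a large constant. On the near region $|\xi|\le C\gamma_ns$. By (2) and Potter's bound,

$$E(|\xi|^2;|\xi|\le m,\text{near})\le Cm\gamma_n\eta_n/n\le C\eta_n(m/\gamma_n)L(\gamma_n)\le C\eta_nL(m).$$

On the far region $\xi_t=(d/a)^\delta\xi$. Assumption 3 thus gives $E((e'\xi_t)^2;F)\ge cL(m)$ for all unit vectors $e$, with $c$ independent of large $m_0$. Since $E\xi=0$,
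$$|E(\xi_t;F)|\le E(|\xi_t-\xi|;\text{far})+E(|\xi|;F^c).$$
By dominated convergence, this bound and $P(F^c)$ are uniformly as small as we wish when $m_0$ and $n$ are large.

Let $\varphi$ be the characteristic function of $\xi_t/\gamma_n$, and let $\zeta=\gamma_ne/m$. Express $1-|\varphi|^2$ through two independent copies, and restrict both to $F$. Since $1-\cos w\ge cw^2$ for $|w|\le3$,

$$1-|\varphi(\zeta)|^2\ge\frac c{m^2}\Big\{P(F)E((e'\xi_t)^2;F)-(E(e'\xi_t;F))^2\Big\}\ge\frac{cL(m)}{m^2}\ge\frac{c|\zeta|}n .$$

The last step uses (2) and Potter's bound again. Hence $|\varphi(\zeta)|^{n-1}\le \exp(-c|\zeta|)$ for $1\le|\zeta|\le\gamma_n/m_0$.

Esseen's inequality (see Tao and Vu 2006, Lemma 7.17) states that every random vector $W$ in $R^p$ satisfies
$$\sup_yP(|W-y|\le R)\le C_pR^p\int_{|\zeta|\le1/R}|E\exp(i\zeta'W)|\,d\zeta .$$
Applied to $\sum_{i\ge2}g_i(t)$, it proves the lemma for $R\ge m_0/\gamma_n$. Since $m_0/\gamma_n\le Cn^{-1/2}$, enlarging $R$ by a constant factor covers the stated range. □

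### 6.2 Counting small residuals

Let $\lambda$ be the least eigenvalue of $J$, and put $\theta=\lambda^2/28$. Since $\operatorname{tr}J=1$, all its eigenvalues are at most 1. For $0<r\le1$, define

$$H_r=\sum_{\rm near}s_i(|d_i(\hat t)|\vee r)^{\delta-1},$$

$$\mathcal G_r=\Big\{\hat t\in B,\ \ \sup_B\|J_{\rm far}(t)-J\|\le\theta,\ \ H_r\le\theta\Big\}.$$

These events shrink as $r$ decreases. Integrate $J_{\rm far}$ along the segment from $\hat t$ to $t$, and apply (1) to the near terms. On $\mathcal G_r$ this gives, for all $t\in B$,

$$|\Psi(t)+J(t-\hat t)|\le3\theta(|t-\hat t|\vee r),\qquad |\Psi(t)|\le2(|t-\hat t|\vee r).\tag{7}$$

Partition the unit sphere into finitely many Borel sets of diameter at most $\theta$. A *class* $\mathcal C$ of *level* $\sigma\in\{1,1/2,1/4,\dots\}$ consists of the near $z$ with $\sigma/2<s\le\sigma$ and with $v$ in one of these sets. We discard classes of probability zero. Since $s\ge\kappa_n$, there are $O(\log n)$ classes. Let

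$$N_{\mathcal C}(r)=\#\{i:z_i\in\mathcal C,\ |d_i(\hat t)|\le r\}.$$

**Lemma 3** *There are events $\mathcal E_n$ and nonrandom numbers $e_{n,\mathcal C}\ge0$, with $P(\mathcal E_n)\to0$ and $\sum_{\mathcal C}e_{n,\mathcal C}\to0$, such that every class of level $\sigma$ satisfies*

$$E(N_{\mathcal C}(r);\mathcal G_r\setminus\mathcal E_n)\le e_{n,\mathcal C}\,r/\sigma,\qquad \sigma\le r\le1 .$$

*Proof* We show, uniformly in $\mathcal C$ and $r$, that the expectation is at most

$$Cr\,nP(\mathcal C)+(r/\sigma)\,n^{-(2-k)/5}.\tag{8}$$

This suffices, because $\sum_{\mathcal C}\sigma nP(\mathcal C)\le2\eta_n$ and there are $O(\log n)$ classes. All nets below are subsets of the sets they cover.

*Step 1: the case $r\ge n^{-1/2}$.* The slab $\{t\in B:|d(z,t)|\le r\}$ has an $r$-net of at most $Cr^{1-p}$ points. If $\mathcal G_r$ holds and $\hat t$ is in the slab, (7) gives $|\Psi(t)|\le2r$ at a net point. By Lemma 2,
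$$P_z(\mathcal G_r,\ |d(z,\hat t)|\le r)\le Cr.$$
Integrating over $z\in\mathcal C$ and multiplying by $n$ proves (8). From now on $\sigma\le r<R:=n^{-1/2}$.

*Step 2: localization.* Put $h=(\log n)^{-2}$ and $\Lambda=3\{4/(\theta\tau_0)\}^{1/\delta}$. A grid of cubes of diameter $h$ partitions $B$ into at most $Ch^{-p}$ cells $U$. Choose $t_U\in U$. For each $z$,

$$\#\{U:|d(z,t_U)|\le\Lambda h\}\le Ch^{1-p}.\tag{9}$$

Call $U$ *bad* for $\mathcal C$ if
$$P(z\in\mathcal C,\ |d(z,t_U)|\le\Lambda h)>P(\mathcal C)/2.$$
Integrating (9) shows that each class has at most $Ch^{1-p}$ bad cells. Let $\mathcal E_n$ be the event that $\mathcal G_h$ holds and $\hat t$ lies in a cell that is bad for some class. By (7) and Lemma 2, $P(\mathcal G_h,\hat t\in U)\le Ch^p$. Therefore $P(\mathcal E_n)\le Ch\log n\to0$.

Fix $\mathcal C$ and a cell $U$ that is not bad for it. For $z\in\mathcal C$, put

$$A=A(z,U)=\mathcal G_r\cap\{\hat t\in U,\ |d(z,\hat t)|\le r\}.$$

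This event is empty unless $z$ belongs to
$$\mathcal C_0=\mathcal C_0(U)=\{z\in\mathcal C:|d(z,t_U)|\le2h\}.$$
Since $\mathcal G_r\subset\mathcal G_h$, exchangeability gives

$$E(N_{\mathcal C}(r);\mathcal G_r\setminus\mathcal E_n)\le\sum_{U\text{ not bad}}n\int_{\mathcal C_0(U)}P_z(A(z,U))\,P(dz).\tag{10}$$

Write $n_U=nP(\mathcal C_0(U))$. By (9) and (4),

$$\sum_Un_U\le Ch^{1-p}nP(\mathcal C),\qquad n_U\le\eta_n/\kappa_n\le n^{k/2+o(1)}.\tag{11}$$

Fix $z\in\mathcal C_0$, with direction $v$. Take an $R$-net $\mathcal N$ of $\{t\in U:|d(z,t)|\le r\}$ with at most $C(h/R)^{p-1}$ points. On $A$, (7) gives $\min_{\mathcal N}|\Psi|\le2R$. Thus $A$ is contained in $A^+=\{\min_{\mathcal N}|\Psi|\le8R\}$, and Lemma 2 yields

$$P_z(A^+)\le Ch^{p-1}R.\tag{12}$$

Cells with $n_U\le h^{-2}$ therefore contribute at most $Ch^{-3}R$ in total to (10). In Steps 3–5 we assume $n_U>h^{-2}$.

*Step 3: a chain of samples.* At least half the mass of $\mathcal C$ satisfies $\Lambda h<|d(\cdot,t_U)|\le3T$. Split this range by sign and dyadic size into $O(\log(1/h))$ parts. We obtain a sign $\iota\in\{-1,1\}$ and $D\in[\Lambda h,3T]$ such that

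$$\mathcal C_1=\{\tilde z\in\mathcal C:D<\iota\,d(\tilde z,t_U)\le2D\}$$

has probability at least $hP(\mathcal C)$. The sets $\mathcal C_0$ and $\mathcal C_1$ are disjoint. With $q=hP(\mathcal C_0)$, the law of an observation can therefore be written as

$$P=qP(\cdot\mid\mathcal C_0)+qP(\cdot\mid\mathcal C_1)+(1-2q)P_*$$

for a probability measure $P_*$.

Mark each index $2,\dots,n$ independently with probability $2q$, and let $M$ be the number marked. Draw the unmarked observations from $P_*$. At each marked index, draw independently $z^0$ from $P(\cdot\mid\mathcal C_0)$ and $z^1$ from $P(\cdot\mid\mathcal C_1)$. For $0\le j\le M$, let $\omega_j$ be the sample with $z_1=z$ that uses $z^1$ at the first $j$ marked indices and $z^0$ at the others. Denote its score by $\Psi_j$.

The events $A,A^+$ are symmetric in $z_2,\dots,z_n$. Hence, with $\pi_j=\binom Mj2^{-M}$,

$$P_z(A)=E\sum_j\pi_jI(\omega_j\in A),\qquad P_z(A^+)=E\sum_j\pi_jI(\omega_j\in A^+).\tag{13}$$

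Put $\rho=\sigma D^\delta$, so that $\sigma h\le\rho\le Cr$. For $t\in U$ we have $\iota\,d(z^1,t)\in[D/2,3D]$ and $|d(z^0,t)|\le3h$. The contribution of $z^1$ to the score thus has norm between $\tau_0\rho/4$ and $3\rho$, and its direction is within $\theta$ of $\iota v$. The contribution of $z^0$ has norm at most $(3/\Lambda)^\delta\rho=\theta\tau_0\rho/4$. Summing over replacements gives, for $i<j$ and $t\in U$,

$$\Psi_j(t)-\Psi_i(t)=\iota\Gamma(v+e),\qquad |e|\le2\theta,\qquad \frac{\tau_0\rho}4\le\frac\Gamma{j-i}\le3\rho,\tag{14}$$

where $\Gamma$ and $e$ may depend on $i,j,t$.

*Step 4: few members of the chain lie in $A$.* Suppose $\omega_i,\omega_j\in A$ with $i<j$. Their estimators $\hat t_i,\hat t_j$ lie in $U$, and $\Delta=\hat t_j-\hat t_i$ satisfies $|v'\Delta|\le2r$. Use (14) at $\hat t_j$, where $\Psi_j$ vanishes, and apply (7) to $\omega_i$. This gives

$$|J\Delta-\iota\Gamma v|\le2\theta\Gamma+3\theta(|\Delta|+r).$$

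Since $3\theta\le\lambda/2$, we first obtain $|\Delta|\le4\Gamma/\lambda+r$. Substituting back,

$$|\Delta-\iota\Gamma J^{-1}v|\le14\theta\lambda^{-2}\Gamma+r=\Gamma/2+r .$$

Therefore $\Gamma\le\Gamma v'J^{-1}v\le3r+\Gamma/2$, that is, $\Gamma\le6r$. By (14), $j-i\le Cr/\rho$. Since $\rho\le Cr$, at most $Cr/\rho$ members of the chain lie in $A$.

*Step 5: their neighbours lie in $A^+$.* Suppose $\omega_j\in A$ and $|i-j|\le R/\rho$. By (14), $|\Psi_i-\Psi_j|\le6R$ on $U$, so $\omega_i\in A^+$.

For $0<w\le\sqrt M$ and $0\le j\le M$, the binomial weights satisfy

$$\sum_{|i-j|\le w}\pi_i\ge cw\pi_j.\tag{15}$$

Indeed, if $|j-M/2|\ge w$, the $\lfloor w\rfloor+1$ weights from $j$ towards the centre are all at least $\pi_j$. Otherwise the sum has at least $w$ terms, all within $2\sqrt M$ of the centre, where the weights are comparable.

Take $w=\min\{R/\rho,\sqrt{hn_U}\}$ and note that $hn_U=nq>(\log n)^2$. By Chernoff's bound, $M\ge nq$ except with probability at most $\exp(-c\log^2n)$. When $M\ge nq$, apply (15) to a member of the chain in $A$ with largest weight, if there is one. Together with Step 4, this gives

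$$\sum_j\pi_jI(\omega_j\in A)\le\frac{Cr}{\rho w}\sum_j\pi_jI(\omega_j\in A^+).$$

By (12) and (13),

$$P_z(A)\le Crh^{p-1}\Big(1+\frac R{\sigma h^{3/2}\sqrt{n_U}}\Big)+\exp(-c\log^2n).$$

Insert this in (10), add the cells set aside in Step 2, and use (11) and $r\ge\sigma$. The result is at most

$$Cr\,nP(\mathcal C)+C(r/\sigma)h^{-3}n^{-1/2+k/4+o(1)}.$$

Since $k<2$, this proves (8). □

### 6.3 The proof of Theorem 1

*Normality.* Dyadic splitting and Potter's bound give

$$E(|\xi|;|\xi|>m)\le\sum_{j\ge0}\frac{L(2^{j+1}m)-L(2^jm)}{2^jm}=o(L(m)/m).$$

Thus truncating the $\xi_i$ at $\gamma_n$ changes the sample with probability $o(1)$, and changes the mean of $\Psi(0)$ by $o(1)$. Moreover, $nK(\gamma_n)/\gamma_n^2\to K$, and $n\{L(\gamma_n)-L(\epsilon\gamma_n)\}/\gamma_n^2\to0$ for each $\epsilon\in(0,1)$. Lindeberg's theorem and the weak law for triangular arrays give

$$\Psi(0)\xrightarrow{d}N(0,K),\qquad \sum_ig_i(0)g_i(0)'\xrightarrow{P}K.\tag{16}$$

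On $B$, the near terms contribute at most $C\sum_{\rm near}s_i$ to $|\Psi|$. By Lemma 1,
$$\sup_B|\Psi(t)-\Psi(0)+Jt|=o_P(1).$$
The map $-\Psi$ is the gradient of a convex function minimized at $\hat t$. Hence $|\hat t|<T$ whenever $t'\Psi(t)<0$ on $|t|=T$. Taking $T$ large shows that $\hat t=O_P(1)$. It follows that $\hat t=J^{-1}\Psi(0)+o_P(1)$, which proves (i).

*The matrix $\hat K$.* On $\{\hat t\in B\}$, (1) gives

$$\sum_i|g_i(\hat t)-g_i(0)|^2\le C\max_is_i\,\sum_is_i(|a_i|\vee1)^{\delta-1}.$$

The last sum has bounded mean by Lemma 1 and (6). Also $\max_is_i=o_P(1)$, by (4) and $E|X|^2<\infty$. Since $n\hat K/\gamma_n^2=\sum_ig_i(\hat t)g_i(\hat t)'$, the assertion about $\hat K$ follows from (2), (16) and the Cauchy–Schwarz inequality.

*The matrix $\hat J$.* Let $r$ run through $1,1/2,1/4,\dots$, and write $\sigma_{\mathcal C}$ for the level of $\mathcal C$. Define

$$W_1=I(\mathcal E_n^c)\sum_{\mathcal C}I(\mathcal G_{\sigma_{\mathcal C}})N_{\mathcal C}(\sigma_{\mathcal C}),$$

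$$W_2=I(\mathcal E_n^c)\sum_rr^{\delta-1}I(\mathcal G_r)\sum_{\mathcal C:\,\sigma_{\mathcal C}\le r}\sigma_{\mathcal C}N_{\mathcal C}(r).$$

By Lemma 3,
$$EW_1\le\sum_{\mathcal C}e_{n,\mathcal C}\to0,\qquad EW_2\le\sum_rr^\delta\sum_{\mathcal C}e_{n,\mathcal C}\to0.$$
Thus $H_*=\sum_{\rm near}s_i+2W_2=o_P(1)$. With probability tending to one, $\mathcal E_n$ fails, the integer $W_1$ is zero, $H_*\le\theta$, and $\sup_B\|J_{\rm far}-J\|\le\theta$. We work on the intersection of this event with $\{\hat t\in B\}$.

There every near observation has $s_i\le1$, so it almost surely belongs to a class. Also $H_1\le\sum_{\rm near}s_i$, so $\mathcal G_1$ holds.

Suppose that $\mathcal G_r$ holds, and hence also the corresponding events at all larger scales. A near observation of level $\sigma>r$ cannot have $|d_i(\hat t)|\le r$, since it would be counted in $W_1$. Consequently

$$H_{r/2}-H_r\le2r^{\delta-1}\sum_{\mathcal C:\,\sigma_{\mathcal C}\le r}\sigma_{\mathcal C}N_{\mathcal C}(r).$$

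The same inequality holds at each larger dyadic scale. Adding these inequalities gives $H_{r/2}\le H_*\le\theta$, so $\mathcal G_{r/2}$ holds. By induction and monotone convergence,

$$\sum_{\rm near}s_i|d_i(\hat t)|^{\delta-1}\le H_* .$$

In particular no residual vanishes. Since $H_*=o_P(1)$, $\hat t=O_P(1)$ and $T$ is arbitrary, (5) and Lemma 1 give $\hat J/\ell_n\to J$ in probability. This proves (ii).

By (ii) and (2), $\hat V/(n\alpha_n^2)\to J^{-1}KJ^{-1}$ in probability. Together with (i), this gives (iii). □

### 6.4 The proof of Theorem 2

By independence,
$$J(m)=E(XX'\ell_0(m/|X|)),\qquad K(m)=E(XX'L_0(m/|X|)).$$
Under (b), both $J(m)/\ell_0(m)$ and $K(m)/L_0(m)$ tend to $\Omega=E(XX')$. This follows by dominated convergence, since $|X|\ge1$. Hence (b) implies (c), and Theorem 1 shows that (c) implies (a).

Assume (a). Consistency gives $\alpha_n\to0$, and $u$ is not almost surely zero. Put

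$$A(\alpha)=E(|u|\vee\alpha)^{\delta-1},\qquad \gamma_n=n\alpha_nA(\alpha_n),\qquad w_{ni}=\frac{(|u_i|\vee\alpha_n)^{\delta-1}}{A(\alpha_n)}.$$

Thus $Ew_{ni}=1$. Define $\Psi$ and $\hat t$ using these sequences. Let

$$f_y(b)=\{\psi(b)-\psi(b-y)\}(|b|\vee1)^{1-\delta},$$

with $f_y(+\infty)=\delta\tau y$ and $f_y(-\infty)=\delta(1-\tau)y$. This function is jointly continuous on $R\times[-\infty,\infty]$. We have $f_1>0$, and $|f_y|\le2(|y|\vee1)$ by (1). Moreover,

$$M_n(t):=\Psi(0)-\Psi(t)=\frac1n\sum_ix_iw_{ni}f_{x_i't}(u_i/\alpha_n).$$

It follows that $\Psi(0)=M_n(\hat t)=O_P(1)$. The first coordinate of $\gamma_n\Psi(0)$ is $\sum_i\psi(u_i)$, a sum of nondegenerate i.i.d. variables. Such sums are not tight along any subsequence, so $\gamma_n\to\infty$. Therefore $w_{ni}/n\le\alpha_n^\delta/\gamma_n\to0$.

Define probability measures on $[-\infty,\infty]$ by $\nu_n(S)=E(w_{n1};u_1/\alpha_n\in S)$, and put $F_n(y)=\int f_y\,d\nu_n$. Every subsequence has a further subsequence along which $\nu_n$ converges weakly to some $\nu$. Along it, with $F(y)=\int f_y\,d\nu$,

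$$M_n(t)\xrightarrow{P}g(t):=E(XF(X't))\quad\text{uniformly on compact sets}.$$

To see this, note that the terms with $|x_i|>m$ have expected supremum at most $CE(|X|^2;|X|>m)$. The remaining sum has variance tending to zero at each $t$. It is also equicontinuous in $t$, up to the factor $n^{-1}\sum_iw_{ni}=O_P(1)$.

Thus $\Psi(0)$ converges in distribution to $g(Z)$, where $Z\sim N(0,\Sigma)$. As a limit of normalized i.i.d. sums, $g(Z)$ is infinitely divisible. Since $|g(t)|\le C(1+|t|)$, we have $E\exp(c|g(Z)|^2)<\infty$. An infinitely divisible law with this property is Gaussian (Sato 1999, Theorem 26.1).

The continuous map $g$ is the gradient of a convex function. Such a gradient transporting a given absolutely continuous law to a given law is unique almost everywhere (McCann 1995). Between Gaussian laws there is an affine one. Hence $g$ is affine, and it is linear because $g(0)=0$.

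Since $X'e_1=1$, the function $F(y)=e_1'g(ye_1)$ is linear. For finite $b$ we have $f_y(b)/y\to0$ as $y\to\infty$. Dominated convergence now gives

$$\int f_1\,d\nu=F(1)=\lim_{y\to\infty}F(y)/y=\int_{\{\pm\infty\}}f_1\,d\nu .$$

Therefore $\nu(R)=0$. Also $g(t)=F(1)\Omega t$. The subsequence was arbitrary, so along the full sequence

$$\nu_n([-b,b])\to0\ \ (0<b<\infty),\qquad \frac{\sum_i\psi(u_i)}{\gamma_nF_n(1)}\xrightarrow{d}N(0,e_1'\Omega\Sigma\Omega e_1).\tag{17}$$

A nondegenerate law attracted to the normal law has a slowly varying truncated second moment, and the ratio of consecutive norming constants tends to one (Feller 1971, Sect. XVII.5). So $L_0$ is slowly varying. Since $c\le F_n(1)\le C$, we also have $\gamma_{n+1}\asymp\gamma_n$. For $b\ge1$ we have $b\alpha A(b\alpha)\ge b^\delta\alpha A(\alpha)$, and this implies $\alpha_{n+1}\asymp\alpha_n$.

Finally, $\nu_n(\{0\})\ge P(u=0)$, so $P(u=0)=0$ by (17). For every $b>1$, (17) also gives

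$$0\le1-\frac{\ell_0(1/(b\alpha_n))}{\ell_0(1/\alpha_n)}\le\frac{\nu_n([-b,b])}{\delta\tau_0\{1-\nu_n([-1,1])\}}\to0 .$$

For large $m$, take the first $n$ with $1/\alpha_n\ge2m$. Then $1/\alpha_n\le Cm$, and monotonicity gives $\ell_0(m)/\ell_0(2m)\to1$. This proves (b). □

### 6.5 The proof of Theorem 3

The matrices $D_m=E(XX'(\dot\psi(u)\wedge m))$, $m\ge1$, are positive definite and increasing, so $G$ exists. Put
$$q(t)=\lim_mt'D_mt=E((X't)^2\dot\psi(u)).$$

For $j\le m$ and $y\in R^p$, we have $(D_m^{-1}y)'D_j(D_m^{-1}y)\le y'D_m^{-1}y$. Letting $m$ and then $j$ tend to infinity gives $q(Gy)\le y'Gy$. Hence the range of $G$ lies in $\mathcal V$. If $Gy=0$ and $t\in\mathcal V$, then $(y't)^2\le(y'D_m^{-1}y)q(t)\to0$. So the range equals $\mathcal V$.

Let $S_n=n^{-1/2}\sum_i\xi_i$. The vector $\hat t=\sqrt n(\hat\beta-\beta_*)$ minimizes the convex function $Z_n(t)=-S_n't+\Delta_n(t)$, where

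$$\Delta_n(t)=\frac1n\sum_i(x_i't)^2\int_0^1(1-w)\dot\psi(u_i-wx_i't/\sqrt n)\,dw .$$

The function $\dot\psi\wedge m$ is bounded and uniformly continuous. Thus, for each $m$,

$$\Delta_n(t)\ge t'D_mt/2-o_P(1)\quad\text{uniformly on compact sets}.\tag{18}$$

With $m=1$, convexity gives $\hat t=O_P(1)$.

Let $t\in\mathcal V$. Then $X't=0$ almost surely on $\{u=0\}$. By (1) with $r\downarrow0$, the $i$th term of the average $\Delta_n(t)$ is at most $C(x_i't)^2\dot\psi(u_i)$. Dominated convergence and the law of large numbers give $\Delta_n(t)\to q(t)/2$ in probability. By convexity, this convergence is uniform on compact subsets of $\mathcal V$ (Hjort and Pollard 1993, Lemma 1). Therefore

$$Z_n(\hat t)\le Z_n(GS_n)\le-S_n'GS_n/2+o_P(1).$$

Combining this with (18), completing the square and using $D_m\ge D_1$, we obtain

$$(\hat t-D_m^{-1}S_n)'D_1(\hat t-D_m^{-1}S_n)\le S_n'(D_m^{-1}-G)S_n+o_P(1).$$

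Let $n\to\infty$ and then $m\to\infty$. Since $S_n\xrightarrow{d}N(0,K_0)$, we get $\hat t=GS_n+o_P(1)$ and the stated limit. □

## References

Aizenman, M., Germinet, F., Klein, A., Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probability Theory and Related Fields*, *143*, 219–238.

Arcones, M. A. (1996). The Bahadur–Kiefer representation of $L_p$ regression estimators. *Econometric Theory*, *12*, 257–283.

Atanane, A., Mkhadri, A., Oualkacha, K. (2026). Efficient and robust variable selection in large-scale data via $L^k$-quantile regression with distributed computation and inference. arXiv:2611.37812.

Bingham, N. H., Goldie, C. M., Teugels, J. L. (1987). *Regular variation*. Cambridge: Cambridge University Press.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, *51*, 898–902.

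Feller, W. (1971). *An introduction to probability theory and its applications*, Vol. II, 2nd ed. New York: Wiley.

Ferger, D. (2025). Minimizers of U-processes and their domains of attraction. arXiv:2503.14467.

Fröhlich, J., Spencer, T. (1983). Absence of diffusion in the Anderson tight binding model for large disorder or low energy. *Communications in Mathematical Physics*, *88*, 151–184.

Giné, E., Götze, F., Mason, D. M. (1997). When is the Student t-statistic asymptotically standard normal? *Annals of Probability*, *25*, 1514–1531.

Hjort, N. L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Holzmann, H., Klar, B. (2016). Expectile asymptotics. *Electronic Journal of Statistics*, *10*, 2355–2371.

Jiang, Y., Lin, F., Zhou, Y. (2021). The *k*th power expectile regression. *Annals of the Institute of Statistical Mathematics*, *73*, 83–113.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics*, *26*, 755–770.

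Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica*, *46*, 33–50.

Lai, P. Y., Lee, S. M. S. (2008). Ratewise efficient estimation of regression coefficients based on $L_p$ procedures. *Statistica Sinica*, *18*, 1619–1640.

Lin, F., Mou, W. (2025). Composite $L^p$-quantile regression, near quantile regression and the oracle model selection theory. arXiv:2510.17325.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Mathematical Journal*, *80*, 309–323.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, *55*, 819–847.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Annals of Statistics*, *20*, 1514–1533.

Sato, K. (1999). *Lévy processes and infinitely divisible distributions*. Cambridge: Cambridge University Press.

Schötz, C. (2025). Transformed Fréchet means for robust estimation in Hadamard spaces. arXiv:2511.06933.

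Tao, T., Vu, V. (2006). *Additive combinatorics*. Cambridge: Cambridge University Press.
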